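# The Price of Voting in Frequent Itemset Mining: The Exact Asymptotic Ratio to a One-Shot Oracle with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The VISTA algorithm mines many small random samples, called samplets, and reports the itemsets that are frequent in a majority of them. In experiments it never read more than twice as many transactions as an Oracle that knows the smallest adequate one-shot sample. We ask whether this factor of two holds for every database.

We determine the worst-case ratio in the limit of large samplets, at a fixed support threshold. The Oracle is required to clear the mining threshold by a margin of $g$ samplet standard deviations, for a fixed $g>0$. Up to an additive constant number of samplets, the ratio is an explicit function $R(g)$. It equals **2** for all $g\ge\sqrt{2/\pi}$, exceeds 2 for every smaller $g$, and grows like $\sqrt{\pi/2}/g$ as $g\to0$. Against an Oracle with no margin, no constant factor holds. The results concern the identities of the reported itemsets after a prescribed number of samplets. The upper bound makes no assumption on the number of items, the transaction length or any other measure of complexity.

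# Chapter 1. Introduction

A sample of transactions can be mined in two ways. It can be mined as a whole, or it can be cut into batches that are mined separately and then polled. Polling is convenient, since only one batch of transactions is needed at a time and any miner can serve as a black box. It also discards information, since a vote does not record by how much an itemset passed or failed. In this report we measure that loss.

## 1.1 Sampling for Frequent Itemset Mining

Toivonen [16] proposed mining a random sample at a lowered support threshold. Chakaravarthy, Pandit and Sabharwal [4] showed that, for support $\theta$ and tolerance $\epsilon$, mining at the threshold $(1-\epsilon/2)\theta$ succeeds with a sample whose size depends on the longest transaction and not on the number of rows. Riondato and Upfal [14] obtained bounds through the VC-dimension. These results give sufficient sizes, which can be far above what a particular database needs.

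Babu [1] measured this gap against an *Oracle*, the smallest one-shot sample size found to work on the given database. He then introduced VISTA, which takes a majority vote over samplets. On six datasets, VISTA used between about 1.2 and 2 times the Oracle size [1, Table 6.10]. The observation was empirical, and we know of no later analysis of it.

## 1.2 Theoretical Bounds

A majority vote compares the median of the samplet frequencies with the threshold. It is therefore an instance of the median-of-means method [13], applied to all itemsets at once.

Uniform bounds for this method and its smoothed variants are due to Lugosi and Mendelson [10] and Minsker [11], among others. They bound the error by an unspecified constant times the expected supremum of an empirical or Rademacher process, plus further terms. They do not determine a ratio of sample sizes on a given database. Indeed, the one-shot error can stay almost flat over a long range of sample sizes, and then even a constant factor in the error is costly.

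More is known for Gaussian data. Bartl and Mendelson [2] showed that counting the observations on one side of a threshold is governed by a larger complexity parameter than averaging them. They also showed that their Gaussian theorem fails for random sign vectors. Montanari and Zhou [12] obtained explicit limits on how far a data-dependent projection can distort a Gaussian sample. The standard tool for such constants is Gordon's min-max inequality [7]. It does not apply to itemset counts, which need not be jointly close to Gaussian.

## 1.3 Contributions

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. The function

$$m(v)=\mathbf E[Z\mid 0<Z<v]=\frac{\varphi(0)-\varphi(v)}{\Phi(v)-1/2},\qquad v>0,$$

increases strictly from $0$ to $\sqrt{2/\pi}$. We define the **price of voting** by

$$R(g)=\begin{cases}\dfrac1{\Phi(v)-1/2},\ \text{ where } m(v)=g, & 0<g<\sqrt{2/\pi},\\[2mm] 2, & g\ge\sqrt{2/\pi}.\end{cases}\tag{1.1}$$

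| $g$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | $\ge 0.798$ |
|---|---|---|---|---|---|---|---|
| $R(g)$ | 12.6 | 6.35 | 4.31 | 3.31 | 2.73 | 2.37 | 2 |

*Table 1.1: The price of voting*

Fix the support threshold, the confidence level and $\gamma>0$. Let the Oracle have a fixed margin of $g$ samplet standard deviations. For all sufficiently large samplet sizes, we prove the following.

- On some databases, voting needs at least $R(g)-\gamma$ times the Oracle size (Theorem 3.3).
- On every database, $R(g)+\gamma$ times the Oracle size, plus a constant number of samplets, is enough (Theorem 4.5).

In this limit, the factor of two observed in [1] is the exact worst case above a critical samplet size, and it fails below that size. The upper bound holds for any finite class of events. It thus gives a sharp comparison between uniform median-of-means and the empirical mean for testing probabilities against a threshold.

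## 1.4 Organization

Chapter 2 defines the two sample sizes that we compare. Chapter 3 constructs the databases on which voting is expensive. Chapter 4 proves the matching upper bound, and Chapter 5 concludes.

# Chapter 2. Problem Formulation

A database is a finite list of rows, each of which is a set of items. Samples are drawn uniformly with replacement. For an itemset $X$, let $f_X$ and $f_X^S$ be the fractions of the database and of a sample $S$ that contain $X$.

The inputs are a support threshold $\theta\in(0,1)$, a tolerance $\epsilon\in(0,1)$ and a confidence parameter $h\ge2$. An itemset is *frequent* if $f_X\ge\theta$, and *unacceptable* if $f_X<(1-\epsilon)\theta$. An output is *correct* if it contains every frequent itemset and no unacceptable one. This is the part of the $\epsilon$-close requirement of [4] by which the Oracle is evaluated in [1]. The mining threshold is $\tau=(1-\epsilon/2)\theta$.

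**Voting.** Draw $B$ independent samplets $S_1,\dots,S_B$, each of size $s$. Samplet $b$ votes for $X$ if $f_X^{S_b}\ge\tau$. The output consists of the itemsets with more than $B/2$ votes. This is the simple-majority rule described in the text of [1]. One line of the pseudocode there uses a two-thirds quota, which we do not study.

Let $B^*$ be the least integer such that, for every $B\ge B^*$, the output is correct with probability at least $1-1/h$. We put $S_{Vote}=sB^*$.

**The Oracle.** For $\alpha\ge0$, call a sample $S$ *$\alpha$-safe* if

- $f_X^S\ge\tau+\alpha$ for every frequent $X$, and
- $f_X^S<\tau-\alpha$ for every unacceptable $X$.

Let $S_{Oracle}(\alpha)$ be the least $n$ such that, at every size $n$ or larger, a sample is $\alpha$-safe with probability at least $1-1/h$. Either sample size is taken to be infinite if no such integer exists.

A sample is $0$-safe exactly when one-shot mining at $\tau$ is correct. By the law of large numbers, $S_{Oracle}(\alpha)$ is finite whenever $\alpha<\epsilon\theta/2$.

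**The normalized margin.** An itemset of frequency $\tau$ has a samplet count with standard deviation $\sigma$. We measure the margin in this unit:

$$\sigma=\sqrt{s\tau(1-\tau)},\qquad \alpha=\frac{g\sigma}{s}.\tag{2.1}$$

The critical condition $g\ge\sqrt{2/\pi}$ then reads

$$s\ \ge\ \frac2\pi\cdot\frac{\tau(1-\tau)}{\alpha^2}.\tag{2.2}$$

Our theorems are uniform in $\epsilon$. In particular, they cover the regime in which $\epsilon$ is small, $\alpha$ is a fixed fraction of $\epsilon\theta$, and $s$ is of order $1/\epsilon^2$.

# Chapter 3. Limitation of Voting

Suppose that a database has so many itemsets that one of them can capture any $d$ additional sampled rows. In one-shot mining, these rows raise its frequency by $d/n$. In a vote, the same rows can be placed in the samplets that are closest to the threshold. We now build such a database.

## 3.1 A Hard Database

For $u>0$, let

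$$c(u)=\mathbf E\big[(u-Z)\mathbf 1\{0<Z<u\}\big]=\big(\Phi(u)-\tfrac12\big)\big(u-m(u)\big).$$

This is the cost per samplet, in units of $\sigma$ rows, of winning the cheaper half of the votes from $u$ standard deviations below the threshold.

**CLAIM 3.1.1.** $\sup_{u>g}\,(u-g)/c(u)\ge R(g)$.

*Proof.* If $g<\sqrt{2/\pi}$, take $u=v$ with $m(v)=g$. Then $v>g$ and the ratio equals $R(g)$. Otherwise let $u\to\infty$, and the ratio tends to 2. ∎

Given $\gamma>0$, fix $u>g$ and $0<\zeta<u-g$ such that

$$\frac{u-g-\zeta}{c(u)+\zeta}>R(g)-\gamma.\tag{3.1}$$

We choose $s$ large, then $B$ large, and then the number of rows $N$ large. Put

$$p_0=\tau-u\sigma/s,\qquad d=\lceil(c(u)+\zeta)\sigma B\rceil .$$

For large $s$ we have $p_0>0$ and $\tau+\alpha\le1$. Call the first $\lfloor p_0N\rfloor$ rows the *core*. For every set $Q$ of at most $Bs$ rows, of which at most $d$ lie outside the core, create an item that occurs exactly in the rows of $Q$.

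We take $N>Bs/((1-\epsilon)\theta)$. Every nonempty itemset is then unacceptable.

## 3.2 Sample Size Needed by Voting

**LEMMA 3.1.** *On this database, $S_{Vote}>Bs$.*

*Proof.* Let $Y_b$ be the number of draws in $S_b$ that fall in the core, and let $e_b=(\lceil\tau s\rceil-Y_b)_+$. By the Berry–Esseen theorem, $(\lceil\tau s\rceil-Y_b)/\sigma$ tends in distribution to $u-Z$ as $s\to\infty$. The convergence is uniform over $\tau\in[\theta/2,\theta]$ and $N\ge s$.

Choose $\zeta'>0$ with $\mathbf E[(u-Z)\mathbf 1\{-\zeta'<Z<u\}]\le c(u)+\zeta/4$. Call samplet $b$ *cheap* if $e_b\le(u+\zeta')\sigma$. The probability of being cheap tends to $\Phi(\zeta')>1/2$. Also, for large $s$,

$$\mathbf E\big[e_b\mathbf 1\{b\text{ is cheap}\}\big]\le(c(u)+\zeta/2)\sigma .$$

By Chebyshev's inequality, for large $B$ the following holds with probability above $3/4$: more than $B/2$ samplets are cheap, and their values $e_b$ sum to at most $d$.

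On this event, let $Q$ consist of all sampled core rows, together with the rows of $e_b$ non-core draws from each cheap samplet. Such draws exist because $e_b\le s-Y_b$. The item of $Q$ receives the vote of every cheap samplet, so it is reported. Voting therefore fails with probability above $3/4>1/h$. ∎

## 3.3 Sample Size Needed by the Oracle

**LEMMA 3.2.** *On this database, $S_{Oracle}(\alpha)\le\lceil n_1\rceil$, where $n_1=\dfrac{ds}{(u-g-\zeta)\sigma}$.*

*Proof.* Take a sample of size $n\ge n_1$, in which row $i$ is drawn $a_i$ times. By Cauchy–Schwarz, any $d$ rows account for at most $d+\sqrt{d\sum_ia_i(a_i-1)}$ draws.

The sum under the root has mean at most $n^2/N$, so it exceeds $2hn^2/N$ with probability at most $1/(2h)$. The number of core draws exceeds $p_0n+\sqrt{hn}$ with probability at most $1/(4h)$. Outside these two events, every nonempty $X$ satisfies

$$f_X^S\le p_0+\frac dn+\sqrt{\frac hn}+\sqrt{\frac{2hd}N}.$$

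Here $d/n\le(u-g-\zeta)\sigma/s$. Since $n_1\to\infty$ with $B$, our order of choices makes the last two terms sum to less than $\zeta\sigma/s$. Hence $f_X^S<\tau-\alpha$. The only frequent itemset is the empty one, whose sample frequency is 1. ∎

As $B\to\infty$, the ratio $Bs/\lceil n_1\rceil$ tends to the left side of (3.1). The two lemmas therefore give the lower bound.

**THEOREM 3.3.** *Fix $\theta\in(0,1)$, $h\ge2$ and $g,\gamma>0$. There is an $s_0$ such that, for every $s\ge s_0$ and $\epsilon\in(0,1)$, with $\alpha$ as in (2.1), there are databases on which $S_{Oracle}(\alpha)$ is finite, $S_{Vote}/s$ is arbitrarily large, and*

$$S_{Vote}\ \ge\ (R(g)-\gamma)\,S_{Oracle}(\alpha).$$

**Comment.** We have $S_{Oracle}(0)\le S_{Oracle}(\alpha)$, and $R(g)\sim\sqrt{\pi/2}/g$ as $g\to0$. Hence no constant bounds $S_{Vote}/S_{Oracle}(0)$, however large the samplets are required to be. A margin is necessary for any guarantee of this kind.

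# Chapter 4. The Matching Upper Bound

We now show that no database is asymptotically worse than the one in Chapter 3. We first prove a one-sided statement for an arbitrary class of events, and then apply it twice.

## 4.1 High Level Description

Let $\mathcal F$ be a nonempty finite class of $\{0,1\}$-valued functions on the rows. Until Section 4.6, $\tau$ is any number in a fixed interval $[\tau_0,1-\tau_0]$ with $\tau_0>0$. The *excess* of $x\in\mathcal F$ on a multiset $A$ of rows is

$$\mathrm{ex}_x(A)=\frac1\sigma\sum_{t\in A}\big(x(t)-\tau\big).$$

Fix $v>0$ with $m(v)<g$. Put $p=\Phi(v)-\frac12$, and fix $0<p'<p$. We assume the following *Oracle condition*: for every integer $n\ge p'Bs$, a sample $S$ of size $n$ satisfies

$$\mathbf{Pr}\Big[\max_x\mathrm{ex}_x(S)\le-gn/s\Big]\ge\tfrac12.\tag{4.1}$$

Put $q=\lceil B/2\rceil$ and $k=pB$, so that $p\le k/q\le2p<1$. The letter $H$ always denotes a set of $q$ samplet indices. Define the *deficit*

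$$\mathrm{Def}=\min_{x,H}\ \sum_{b\in H}\big(-\mathrm{ex}_x(S_b)\big)_+ .$$

It vanishes exactly when some $x$ has nonnegative excess on at least half of the samplets. Our aim is to show that its mean is of order $B$.

The proof trades the $B$ samplets for two objects: one pooled sample of about $ks$ rows, and $B$ independent normal variables. By (4.1), the pooled sample falls short of the threshold by about $gk$. Among the normal variables indexed by any $H$, the $k$ smallest sum to at most about $m(v)k$. The difference $(g-m(v))k$ bounds the deficit from below.

The difficulty is that the weights selecting the $k$ smallest variables must be chosen before those variables are drawn. We therefore make the trade in $J$ rounds. Section 4.2 chooses the weights for each round, and Section 4.3 carries out one round.

**Conventions.** We fix $0<\delta\le\min\{p,(1-2p)/2\}$ and an integer $J\ge2$, to be chosen in Section 4.6.

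The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\min(s,B)\to\infty$ with $\tau_0,g,v,p',\delta,J$ fixed. They are uniform in $\tau$, the database and $\mathcal F$. Constants written $C$ depend on neither $\delta$ nor $J$. Constants written $C_\delta$ do not depend on $J$.

For a vector, $|\cdot|$ is the Euclidean norm, $|\cdot|_H$ is its restriction to the coordinates in $H$, and $|\cdot|_1$ is the $\ell_1$ norm.

**Standard facts.** A *Poisson sample* of mean size $\mu$ consists of a Poisson($\mu$) number of independent uniform rows. We use the following.

- **(F1)** [9] Let $A$ be a Poisson sample of mean size $\mu$, and let $t$ be an independent uniform row. For bounded $G$,
$$\tfrac{d}{d\mu}\mathbf E\,G(A)=\mathbf E[G(A+t)-G(A)],\qquad \mu\,\mathbf E\,G(A,t)=\mathbf E\sum_{t'\in A}G(A-t',t').$$
The second identity is the Mecke formula.
- **(F2)** [3] Suppose a function of $n$ independent variables changes by at most $a$ when one variable changes. Then its variance is at most $na^2$. It falls below its mean by $y>0$ or more with probability at most $\exp(-2y^2/(na^2))$.
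- **(F3)** [8, Theorem 4] The mean of a convex function of a hypergeometric variable is at most its mean under the corresponding binomial law.

## 4.2 Choosing the Weights

Let $\Pi_H$ be the set of vectors $\lambda\in\mathbb R^B$ that vanish off $H$, lie in $[\delta,1-2\delta]$ on $H$, and have coordinate sum $k$. It contains the vector equal to $k/q$ on $H$. Define

$$\Psi_H(y)=\min_{\lambda\in\Pi_H}\Big(\lambda\cdot y+\frac\delta2|\lambda|^2\Big),$$

and let $\lambda_H(y)$ be the minimizer. For vectors $y_1,\dots,y_J$, put

$$\Gamma_H(y_1,\dots,y_J)=\Psi_H\Big(\sum_iy_i\Big)+\frac1{2\delta}\sum_i|y_i|_H^2 .$$

A *label* is a tuple $\ell=(H,w_1,\dots,w_J)$ in which each $w_i\in\mathbb R^B$ vanishes off $H$, has coordinate sum zero, and has coordinates that are multiples of $1/s$ in $[-\delta^2,\delta^2]$. There are at most $2^B(2s+1)^{JB}$ labels.

Given a label and vectors $\xi_1,\dots,\xi_J\in\mathbb R^B$, define

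$$\lambda_j=\lambda_H\Big(\sum_{i\le j}w_i+\sum_{i>j}\xi_i\Big)+\frac{w_j}\delta .\tag{4.2}$$

This rule adapts the follow-the-regularized-leader method of online learning [15]. Call a vector *admissible* for $\ell$ if it vanishes off $H$, lies in $[0,1-\delta]^B$ and has coordinate sum $k$. Each $\lambda_j$ is admissible, and it depends only on $\ell$ and $\xi_{j+1},\dots,\xi_J$.

**CLAIM 4.2.1.** *For every label and all $\xi_1,\dots,\xi_J$,*

$$\Gamma_H(w_1,\dots,w_J)+\sum_j\lambda_j\cdot(\xi_j-w_j)\ \le\ \Gamma_H(\xi_1,\dots,\xi_J).$$

*Proof.* Write $\lambda^*=\lambda_H(y)$. By strong convexity, for every $\lambda\in\Pi_H$ and every vector $e$,

$$\lambda\cdot(y+e)+\frac\delta2|\lambda|^2\ \ge\ \Psi_H(y)+\lambda^*\cdot e+(\lambda-\lambda^*)\cdot e+\frac\delta2|\lambda-\lambda^*|^2 .$$

Hence $\Psi_H(y+e)\ge\Psi_H(y)+\lambda^*\cdot e-|e|_H^2/(2\delta)$.

Take $y$ to be the argument of $\lambda_H$ in (4.2), and take $e=\xi_j-w_j$. Since $-|e|_H^2=2w_j\cdot e+|w_j|_H^2-|\xi_j|_H^2$, we obtain

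$$\Psi_H(y+e)+\frac{|\xi_j|_H^2}{2\delta}\ \ge\ \Psi_H(y)+\frac{|w_j|_H^2}{2\delta}+\lambda_j\cdot(\xi_j-w_j).$$

Summing over $j$ telescopes to the claim. ∎

## 4.3 Exchanging Samplets for a Pooled Sample

Put $r=(s-s^{2/3})/J$ and $\eta=s^{-1/8}$. Let $\rho$ be a random variable such that $-\log\rho$ is uniform on $[0,\eta]$. One round involves the following independent objects:

- *pieces* $A_1,\dots,A_B$, which are Poisson samples of mean size $r$;
- a *pool* $\mathcal C$, which given $\rho$ is a Poisson sample of mean size $\rho kr$;
- a vector $\xi\in\mathbb R^B$ of independent $N(0,1/J)$ variables.

Let $\Lambda=J+g$, and let $\mathrm{clip}$ be the nearest-point map from $\mathbb R$ onto $[-\Lambda B,0]$. It is nondecreasing and 1-Lipschitz.

The proof of the next lemma uses the smooth-maximum interpolation of Chatterjee [5]. It also transfers Poisson intensity from one model to the other, as Franz and Leone [6] do for diluted spin systems. We smooth only the maximum over labels. The maximum over $\mathcal F$ stays exact, which is why the size of $\mathcal F$ never enters.

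**LEMMA 4.1.** *Fix $j$. Suppose each label $\ell$ is given a number $a_\ell$, a function $\beta_\ell:\mathcal F\to\mathbb R$ and an admissible vector $\lambda_\ell$. Then, uniformly in these data,*

$$\begin{aligned}&\mathbf E\max_\ell\Big\{a_\ell+\mathrm{clip}\max_x\Big(\beta_\ell(x)-\sum_{b\in H}\big(w_{j,b}-\mathrm{ex}_x(A_b)\big)_+\Big)\Big\}\\&\quad\le\ \mathbf E\max_\ell\Big\{a_\ell+\lambda_\ell\cdot\xi+\mathrm{clip}\max_x\Big(\beta_\ell(x)+\mathrm{ex}_x(\mathcal C)-\lambda_\ell\cdot w_j\Big)\Big\}+o(B).\end{aligned}$$

*Proof.* **Step 1: Smoothing.** For a multiset $A$, let

$$U_\ell(A)=\mathrm{clip}\max_x\big(\beta_\ell(x)+\mathrm{ex}_x(A)-\lambda_\ell\cdot w_j\big).$$

A *configuration* is a tuple $\omega=(A_0,A_1,\dots,A_B)$ of multisets. Put $\lambda_{\ell,0}=1$. Draw a fresh copy of $\rho$, and retain each point of $A_b$ independently with probability $\rho\lambda_{\ell,b}$. Let $\tilde A$ be the multiset of retained points, and let $V_\ell(\omega)=\mathbf E[U_\ell(\tilde A)\mid\omega]$.

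Let $D_\ell(t;\omega)$ be the change in $V_\ell$ when row $t$ is added to $A_0$. Adding $t$ to $A_b$ instead changes $V_\ell$ by exactly $\lambda_{\ell,b}D_\ell(t;\omega)$. Moreover $\sigma D_\ell\in[-\tau,1-\tau]$. Expanding $(\sigma D_\ell+\tau)(\sigma D_\ell-1+\tau)\le0$ gives

$$D_\ell^2\le\frac1s+\frac{1-2\tau}\sigma D_\ell .\tag{4.3}$$

Let $G(\rho)=\mathbf E[U_\ell(\tilde A)\mid\omega,\rho]$. This is a multilinear function of the retention probabilities. Therefore

$$\sum_{t\in\omega}\big(V_\ell(\omega)-V_\ell(\omega-t)\big)=\mathbf E_\rho[\rho\,G'(\rho)]=\frac{G(1)-G(e^{-\eta})}\eta .$$

Because of the clip, the right side is at most $\Lambda B/\eta$ in absolute value. Combining this with (4.3), for every $\omega$,

$$\sum_{b=0}^B\sum_{t\in A_b}\lambda_{\ell,b}\,D_\ell(t;\omega-t)^2\ \le\ \frac1s\sum_{b=0}^B\lambda_{\ell,b}|A_b|+\frac{\Lambda B}{\eta\sigma}.\tag{4.4}$$

**Step 2: Interpolation.** At time $u\in[0,1]$, let $\omega$ consist of independent Poisson samples. The mean size is $ukr$ for $A_0$, and $(1-u)r$ for each other $A_b$. Extend $\lambda_\ell\in\mathbb R^B$ by one coordinate to

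$$\hat\lambda_\ell=\Big(\lambda_\ell,\ \frac{|\lambda_\ell|^2}{2\sqrt{\delta k}}\Big).$$

Then $|\hat\lambda_\ell|^2=O(B)$. Extend $\xi$ to $\hat\xi$ by one more independent $N(0,1/J)$ coordinate. With $L=s^{1/8}$, put

$$F(u)=\frac1L\,\mathbf E\log\sum_\ell\exp\Big(L\big(a_\ell+V_\ell(\omega)+\sqrt u\,\hat\lambda_\ell\cdot\hat\xi\big)\Big).$$

Let $\nu_\ell$ be the probabilities proportional to the terms of this sum. Write $\langle\cdot\rangle$ for the average over independent labels $\ell,\ell'$ drawn from $\nu$. We drop the subscript $\ell$, and mark the quantities belonging to $\ell'$ by a prime.

Let $t$ be an independent uniform row and $D=D_\ell(t;\omega)$. Gaussian integration by parts and (F1) give, for $0<u<1$,

$$F'(u)=\frac L{4J}\mathbf E\big\langle|\hat\lambda-\hat\lambda'|^2\big\rangle+\frac rL\,\mathbf E\Big[k\log\langle e^{LD}\rangle-\sum_{b=1}^B\log\langle e^{L\lambda_bD}\rangle\Big].$$

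We use the expansion $\log\langle e^Y\rangle=\langle Y\rangle+\frac14\langle(Y-Y')^2\rangle+O(\max|Y|^3)$, with $|Y|\le L/\sigma$. The first-order terms cancel, because $\sum_{b=1}^B\lambda_b=k$. The third-order terms total $O(rBL^2/\sigma^3)=o(B)$. Thus

$$F'(u)=\frac L4\,\mathbf E\Big\langle\frac{|\hat\lambda-\hat\lambda'|^2}J+rk(D-D')^2-r|D\lambda-D'\lambda'|^2\Big\rangle+o(B).\tag{4.5}$$

**Step 3: The second-order terms.** With $\Delta=|\lambda|^2-|\lambda'|^2$, we have the identity

$$|D\lambda-D'\lambda'|^2=(\lambda\cdot\lambda')(D-D')^2+\tfrac12|\lambda-\lambda'|^2(D^2+D'^2)+\tfrac12\Delta(D^2-D'^2).$$

Admissibility gives $\lambda\cdot\lambda'\le(1-\delta)k$. By the inequality of arithmetic and geometric means,

$$\tfrac12\Delta(D-D')(D+D')\le\delta k(D-D')^2+\frac{\Delta^2(D^2+D'^2)}{8\delta k}.$$

Since $|\hat\lambda-\hat\lambda'|^2=|\lambda-\lambda'|^2+\Delta^2/(4\delta k)$, it follows that

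$$|D\lambda-D'\lambda'|^2\le k(D-D')^2+\tfrac12(D^2+D'^2)\,|\hat\lambda-\hat\lambda'|^2 .$$

Put $W_\ell=\nu_\ell\sum_{\ell'}\nu_{\ell'}|\hat\lambda_\ell-\hat\lambda_{\ell'}|^2$. Then $\sum_\ell W_\ell=O(B)$ always, and (4.5) gives

$$F'(u)\ \ge\ \frac L4\sum_\ell\mathbf E\Big[W_\ell\Big(\frac1J-rD_\ell^2\Big)\Big]-o(B).\tag{4.6}$$

**Step 4: The variance bound.** Removing one point changes every $V_\ell$ by at most $1/\sigma$. It therefore changes every $W_\ell$ by a factor of at most $e^{4L/\sigma}=1+O(s^{-3/8})$. Also $\sum_{b=0}^B\lambda_{\ell,b}\mathbf E|A_b|=kr$ at all times. The Mecke formula and (4.4) now give

$$\begin{aligned}kr\,\mathbf E[W_\ell D_\ell^2]&=\mathbf E\sum_{b=0}^B\sum_{t\in A_b}\lambda_{\ell,b}\,W_\ell(\omega-t)\,D_\ell(t;\omega-t)^2\\&\le e^{4L/\sigma}\,\mathbf E\Big[W_\ell\Big(\frac{kr+Y_0}s+\frac{\Lambda B}{\eta\sigma}\Big)\Big].\end{aligned}$$

Here $Y_0=\sum_{b=0}^B\big||A_b|-\mathbf E|A_b|\big|$, which does not depend on $\ell$ and has mean $O(B\sqrt s)$. Sum over $\ell$, divide by $k$, and use $r/s\le1/J$. We obtain

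$$r\sum_\ell\mathbf E[W_\ell D_\ell^2]\le\frac1J\sum_\ell\mathbf E\,W_\ell+O(Bs^{-3/8}).$$

Since $Ls^{-3/8}\to0$, (4.6) yields $F'(u)\ge-o(B)$ uniformly in $u$. Hence $F(0)\le F(1)+o(B)$.

**Step 5: The endpoints.** At time 0, the multiset $A_0$ is empty. Fix $x$. Given $\omega$ and $\rho$, the variable $\mathrm{ex}_x(\tilde A)-\lambda_\ell\cdot w_j$ has variance at most $\sum_b|A_b|/\sigma^2$. Its mean is

$$\rho\sum_{b\in H}\lambda_{\ell,b}\big(\mathrm{ex}_x(A_b)-w_{j,b}\big)-(1-\rho)\lambda_\ell\cdot w_j\ \ge\ -\sum_{b\in H}\big(w_{j,b}-\mathrm{ex}_x(A_b)\big)_+-\eta B .$$

Apply this to the $x$ attaining the inner maximum on the left side of the lemma. Then $V_\ell(\omega)$ is at least the clipped term there, minus $\eta B+(\sum_b|A_b|)^{1/2}/\sigma$. This error is the same for all labels and has mean $o(B)$. So the left side of the lemma is at most $F(0)+o(B)$.

At time 1, only $A_0$ is present. The retention rule is then the same for all labels, and $\tilde A$ has the law of $\mathcal C$. Replacing the smooth maximum by the maximum costs $O(B\log s)/L=o(B)$. Dropping the extra Gaussian coordinate costs $O(\sqrt B)$. By Jensen's inequality, the expectation defining $V_\ell$ can be moved outside the maximum. So $F(1)$ is at most the expectation on the right side of the lemma, plus $o(B)$. ∎

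We now take $J$ independent rounds, with pieces $A_{i,b}$, pools $\mathcal C_i$ and Gaussian vectors $\xi_i$. With $\lambda_i$ as in (4.2), define for $0\le j\le J$

$$M_j(\ell)=\max_x\Big(-\sum_{i\le j}\sum_{b\in H}\big(w_{i,b}-\mathrm{ex}_x(A_{i,b})\big)_++\sum_{i>j}\big(\mathrm{ex}_x(\mathcal C_i)-\lambda_i\cdot w_i\big)\Big),$$

$$P_j=\mathbf E\max_\ell\Big\{\Gamma_H(w_1,\dots,w_J)+\sum_{i>j}\lambda_i\cdot\xi_i+\mathrm{clip}\,M_j(\ell)\Big\}.$$

Condition on all rounds other than round $j$. This fixes $\lambda_j,\dots,\lambda_J$ for every label, so Lemma 4.1 applies and gives $P_j\le P_{j-1}+o(B)$. Since $J$ is fixed,

$$P_J\le P_0+o(B).\tag{4.7}$$

## 4.4 The Voting Side

**LEMMA 4.2.** $\ P_J\ge\dfrac q{2\delta}-\mathbf E\,\mathrm{Def}-\dfrac{C_\delta B}J-o(B)$.

*Proof.* We construct the pieces from the samplets, and then exhibit one good label.

Let $(x,H)$ attain the deficit. In each $S_b$ with $b\in H$, mark exactly $\lceil\tau s\rceil$ draws, giving preference to those with $x=1$. At most $\sigma\,\mathrm{Def}+q$ of the marked draws have $x=0$.

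Shuffle each of the $B$ samplets independently, and extend it by fresh unmarked draws. Cut off $J$ consecutive segments whose lengths $n_{i,b}$ are independent Poisson($r$) variables. These segments are independent Poisson samples, so we may use them as the pieces $A_{i,b}$. Put

$$z_{i,b}=\frac{(\text{number of marks in }A_{i,b})-\tau n_{i,b}}\sigma\quad(b\in H),$$

and $z_{i,b}=0$ off $H$. Then

$$\sum_i\sum_{b\in H}\big(z_{i,b}-\mathrm{ex}_x(A_{i,b})\big)_+\le\mathrm{Def}+q/\sigma .\tag{4.8}$$

Given the unshuffled samplets, the vectors $(z_{1,b},\dots,z_{J,b})$ for $b\in H$ are independent. Their common law depends only on $s$, $\tau$ and $J$.

The event $\sum_in_{i,b}>s$ has probability $e^{-\Omega(s^{1/3})}$, so it contributes $o(1)$ to each moment below. The number of marks in $n$ fixed positions among the first $s$ is hypergeometric. Its mean is $\tau n+O(1)$, and its variance is $(1+o(1))\tau(1-\tau)n(1-n/s)$. By (F3), its fourth central moment is at most $n^2$. Averaging over the lengths gives, for $b\in H$,

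$$\mathbf Ez_{i,b}=o(1),\qquad\mathbf Ez_{i,b}^2=\frac1J\Big(1-\frac1J\Big)+o(1),$$

$$\mathbf Ez_{i,b}^4\le\frac C{J^2}+o(1),\qquad\mathbf E\Big|\sum_iz_{i,b}\Big|=o(1).$$

We turn each $z_i$ into a vector $w_i$ by three operations on the coordinates in $H$:

1. Truncate each coordinate to $[-\delta^2/3,\delta^2/3]$.
2. Subtract the average over $H$.
3. Round the partial sums down to multiples of $1/s$. This keeps the total zero and moves each coordinate by less than $1/s$.

For large $s$, the tuple $(H,w_1,\dots,w_J)$ is a label.

Truncation changes a coordinate $z$, and also its square, by at most $C_\delta z^4$. The average in the second operation is an average of $q$ independent variables bounded by 1, each with mean at most $C_\delta/J^2+o(1)$ in absolute value. Its root mean square is therefore at most $C_\delta/J^2+o(1)$. Subtracting it lowers the squared norm by $q$ times its square. Altogether,

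$$\mathbf E\sum_i|w_i-z_i|_1\le\frac{C_\delta B}J+o(B),\qquad\mathbf E\sum_i|w_i|^2\ge q-\frac{C_\delta B}J-o(B).$$

Since $\Psi_H(y)\ge-|y|_1$ and $\mathbf E|\sum_iz_i|_1=o(B)$, our label satisfies

$$\mathbf E\,\Gamma_H(w_1,\dots,w_J)\ge\frac q{2\delta}-\frac{C_\delta B}J-o(B).$$

By (4.8), it also satisfies $M_J(\ell)\ge-\mathrm{Def}-q/\sigma-\sum_i|w_i-z_i|_1$. Finally $M_J(\ell)\le0$, so clipping does not decrease it. Adding the two bounds proves the lemma. ∎

## 4.5 The Oracle Side

**LEMMA 4.3.** *Under condition (4.1),*

$$P_0\le\frac q{2\delta}-p\big(g-m(v)\big)B+C\delta B+\frac{C_\delta B}{\sqrt J}+o(B).$$

*Proof.* Let $M=\max_x\sum_i\mathrm{ex}_x(\mathcal C_i)$ and $T_\ell=\sum_i\lambda_i\cdot w_i$. Then $M_0(\ell)=M-T_\ell$ and $|T_\ell|\le JB$. By the choice of $\Lambda$,

$$\mathrm{clip}(M-T_\ell)+T_\ell\ \le\ \min\{JB,\max\{M,-gB\}\}=:\bar M .$$

Claim 4.2.1 now gives

$$P_0\le\mathbf E\bar M+\mathbf E\max_H\Gamma_H(\xi_1,\dots,\xi_J).\tag{4.9}$$

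*The pooled term.* Let $n$ be the total size of the pools. Then $\mathbf E|n/s-k|=o(B)$. In particular, the event $n<p'Bs$ has probability $o(1)$.

Given $n\ge p'Bs$, the pools form an ordinary sample of size $n$. By (4.1), $M$ has a median at most $-gn/s$. The mean absolute deviation from a median is at most the standard deviation. So (F2) gives $\mathbf E[(M+gn/s)_+\mid n]\le\sqrt n/\sigma$.

We always have $\bar M\le JB$, and also

$$\bar M\le-gk+(M+gn/s)_++g|k-n/s| .$$

Using the first bound when $n<p'Bs$ and the second otherwise, we get $\mathbf E\bar M\le-gpB+o(B)$.

*The quadratic term.* For each $b$, the sum $\sum_i\xi_{i,b}^2$ has mean 1 and variance $2/J$. Hence

$$\mathbf E\max_H\sum_i|\xi_i|_H^2\le q+\sum_{b=1}^B\mathbf E\Big|\sum_i\xi_{i,b}^2-1\Big|\le q+B\sqrt{2/J}.$$

*The term $\Psi_H$.* The vector $y=\sum_i\xi_i$ has independent standard normal coordinates. Order them as $y_{(1)}\ge\dots\ge y_{(B)}$.

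Define weights $\kappa_1,\dots,\kappa_q$ that equal 1 on the last $\lfloor k\rfloor$ ranks, equal $k-\lfloor k\rfloor$ on the preceding rank, and vanish elsewhere. Put $\chi=\delta\max\{1/p,\,2/(1-2p)\}\le1$. The numbers $\kappa_a'=(1-\chi)\kappa_a+\chi k/q$ lie in $[\delta,1-2\delta]$ and sum to $k$.

For any $H$, assign the weight $\kappa'_a$ to the $a$-th largest coordinate of $y$ within $H$. That coordinate is at most $y_{(a)}$. Therefore

$$\max_H\Psi_H(y)\le\sum_{a=1}^q\kappa_ay_{(a)}+\chi|y|_1+\frac{\delta B}2 .$$

Up to rounding, the first sum runs over the ranks from $(\frac12-p)B$ to $B/2$. These ranks correspond to the normal quantiles $v$ and $0$. By the law of large numbers, the sum divided by $B$ tends in probability to $\int_0^vz\varphi(z)\,dz=p\,m(v)$. It also converges in mean, since it is dominated by the uniformly integrable variable $|y|_1/B$. Thus

$$\mathbf E\max_H\Psi_H(y)\le p\,m(v)B+C\delta B+o(B).$$

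Substituting the three estimates in (4.9) proves the lemma. ∎

## 4.6 Combining the Two Sides

**LEMMA 4.4.** *Fix $\tau_0,g,v,p'$ as in Section 4.1. There are $c,s_0,B_1>0$ with the following property. If $s\ge s_0$, $B\ge B_1$ and (4.1) holds, then*

$$\mathbf{Pr}\big[\text{some }x\in\mathcal F\text{ has }\mathrm{ex}_x(S_b)\ge0\text{ for at least }B/2\text{ samplets}\big]\le e^{-cB}.$$

*Proof.* Combine (4.7) with Lemmas 4.2 and 4.3. The terms $q/(2\delta)$ cancel, leaving

$$\mathbf E\,\mathrm{Def}\ge p\big(g-m(v)\big)B-C\delta B-\frac{C_\delta B}{\sqrt J}-o(B).$$

Choose $\delta$ small, then $J$ large, and then $s_0$ and $B_1$ large. This gives $\mathbf E\,\mathrm{Def}\ge c_1B$, where $c_1=p(g-m(v))/2$.

The deficit is a function of $Bs$ independent draws, and one draw changes it by at most $1/\sigma$. By (F2),

$$\mathbf{Pr}[\mathrm{Def}=0]\le\exp\big(-2c_1^2\tau(1-\tau)B\big).$$

We take $c=2c_1^2\tau_0(1-\tau_0)$. ∎

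We now return to itemsets, with $\tau=(1-\epsilon/2)\theta$ and $\tau_0=\min\{\theta/2,1-\theta\}$. Given $\gamma>0$, let $p'=1/(R(g)+\gamma)$. Choose $v$ so that $p'<\Phi(v)-\frac12<1/R(g)$. In both cases of (1.1), this gives $m(v)<g$.

Suppose that $s\ge s_0$, $B\ge B_1$ and $Bs\ge(R(g)+\gamma)S_{Oracle}(\alpha)$. A sample of any size $n\ge p'Bs$ is then $\alpha$-safe with probability at least $1-1/h\ge1/2$. Note that $\alpha n/\sigma=gn/s$.

**Rejecting all unacceptable itemsets.** If there are any, let $\mathcal F$ consist of their indicators $\mathbf 1\{X\subseteq t\}$. On an $\alpha$-safe sample every excess is below $-gn/s$, so (4.1) holds. A vote for $X$ means nonnegative excess. By Lemma 4.4, some unacceptable itemset is reported with probability at most $e^{-cB}$.

**Accepting all frequent itemsets.** Let $\mathcal F$ consist of the indicators $\mathbf 1\{X\not\subseteq t\}$ of the frequent itemsets, and replace $\tau$ by $1-\tau$. This leaves $\sigma$ unchanged, and (4.1) again follows from safety. A frequent itemset that is not reported has positive excess on at least $B/2$ samplets. So some frequent itemset is missed with probability at most $e^{-cB}$.

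Choosing an integer $B_0\ge B_1$ with $2e^{-cB_0}\le1/h$, we arrive at the upper bound.

**THEOREM 4.5.** *Fix $\theta\in(0,1)$, $h\ge2$ and $g,\gamma>0$. There are $s_0$ and $B_0$ such that, for every $s\ge s_0$, every $\epsilon\in(0,1)$ and every database, with $\alpha$ as in (2.1),*

$$S_{Vote}\ \le\ (R(g)+\gamma)\,S_{Oracle}(\alpha)+B_0s .$$

**Comment.** The databases of Theorem 3.3 have $S_{Vote}/s$ arbitrarily large. Hence $R(g)$ cannot be replaced by a smaller number in Theorem 4.5, whatever $s_0$ and $B_0$ are chosen.

# Chapter 5. Conclusions

We have determined the worst-case cost of majority voting relative to a one-shot Oracle with a margin, for large samplets at a fixed support threshold and a fixed normalized margin $g$. Up to a constant number of samplets, the cost is the factor $R(g)$. The factor of two seen in the experiments of [1] is the exact limit when the samplet size satisfies (2.2). For smaller samplets, an unacceptable itemset can gain more by concentrating its surplus in the close contests.

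Three matters remain open. We have not made $s_0$ and $B_0$ explicit, so the theorems do not certify a particular run. The hard databases have very many items, and the price may be lower when transactions are short. Finally, we have analyzed how many samplets suffice, and not whether the stabilization test of VISTA detects that number.
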